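# Policy iteration with look-ahead for optimal stopping – the worst case number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many steps the policy iteration of Kolodko and Schoenmakers needs to solve an optimal stopping problem with dates $0,\dots,T$ up to relative error $\epsilon$. The cash-flow is any nonnegative integrable adapted process. With the full look-ahead window, $\log^2T+\epsilon^{-1}\log T$ iterations suffice, up to a fixed power of $\log(\epsilon^{-1}\log T)$. For $T^{-1/2}\le\epsilon\le1/20$ we prove a lower bound that matches up to a factor of the same kind. For every fixed $\epsilon\le 1/2$, the worst case number of iterations is $(\log T)^{2+o(1)}$, whereas Howard's one-step rule may need $T$. We also treat shorter windows. For bounded Markovian cash-flows and additive error, the upper bounds carry over to the simulation based iteration with polynomially many inner trajectories per decision.

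**Key words.** Optimal stopping, policy iteration, rate of convergence, nested simulation

**AMS subject classifications.** 60G40, 90C40, 65C05, 68Q25

## 1. Introduction.

High-dimensional stopping problems are usually treated by simulation. A regression method such as [9] supplies an exercise policy, and policy iteration can then be used to improve it. The classical improvement step of Howard [7] compares the present cash-flow with the value of resuming the old policy at the next date. Kolodko and Schoenmakers [8] let the old policy be resumed at any date in a window of length $\kappa$. Stability and multiple stopping are studied in [3], and the combination with regression in [2]. Belomestny, Ladkau and Schoenmakers [1] analyze the bias of one simulated Howard step and reduce its cost by a multilevel technique.

Each further step adds a layer of nested conditional expectations, so the number of steps is decisive. It is shown in [8] that the values increase and reach the Snell envelope after $T$ steps. To our knowledge no better bound is known for general cash-flows, even for approximate solutions and the full window $\kappa=T$.

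Several related results are available.

- For general Markov decision problems, Howard's method can take exponentially many steps [6]. The polynomial bounds in [11] involve the number of states and a discount factor.
- For finite difference discretizations of the American put, the number of steps is typically proportional to the number of grid points [10].
- A window parameter also appears in the forward improvement iteration of [5].
- Wang and Zhou [12] obtain the rate $1/m$ for an iteration with randomized stopping, for diffusions with a smooth obstacle.
- Closest in generality is the dual expansion of Chen and Goldberg [4]. It has additive error at most $1/(m+1)$ at nesting depth $m$ for cash-flows in $[0,1]$, and a relative error bound for maximization under a second moment condition. They point out that no comparable guarantee was known for the earlier iterative schemes, including [8].

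In this paper we determine the worst case convergence rate of the iteration in [8]. With the full window, the number of steps needed for relative error $\epsilon$ is
$$
\log^2T+\epsilon^{-1}\log T ,
$$
up to powers of $\log(\epsilon^{-1}\log T)$, in the range $T^{-1/2}\le\epsilon\le1/20$ (Corollary 4.2). The upper bound holds for all $\epsilon\in(0,1)$, every nonnegative integrable cash-flow and every consistent input policy. It requires no Markov property, boundedness, margin condition or regularity in time. It remains valid if each date looks at only $O(\log T)$ later dates.

The proof follows the positive part of the Bellman residual. Each iteration moves this mass to earlier dates, where it cancels negative mass or becomes a gain at time zero. The look-ahead rule can stop its motion only at dates that are followed by enough negative mass. A combinatorial argument on dyadic intervals limits how often the same negative mass can serve this purpose. The lower bound of order $\log^2T$, up to iterated logarithms, comes from a birth and death chain whose holding times run repeatedly through all time scales.

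Section 2 recalls the iteration. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats the simulation based version. The proofs are collected in Section 6.

## 2. Policy iteration for optimal stopping.

Let $(Z_t)_{t=0,\dots,T}$, $T\ge1$, be a nonnegative integrable process adapted to a filtration $(\mathcal F_t)$. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The Snell envelope is
$$
Y^*_t=\operatorname*{ess\,sup}_{t\le\tau\le T}\mathbb E_tZ_\tau .
$$
A family of stopping times $t\le\tau_t\le T$ is *consistent* if $\tau_t=\tau_{t+1}$ on $\{\tau_t>t\}$. For a window $1\le\kappa\le T$ and $t<T$, put
$$
A(t)=\{t+1,\dots,(t+\kappa)\wedge T\}.
$$

**Definition 2.1** ([8]). Starting from a consistent family $(\tau^{(0)}_t)$, define for $m\ge0$
$$
Y^{(m)}_t=\mathbb E_tZ_{\tau^{(m)}_t},\qquad C^{(m)}_t=\max_{p\in A(t)}\mathbb E_tY^{(m)}_p,
$$
$$
S_{m+1}=\{t<T:\ Z_t\ge C^{(m)}_t\}\cup\{T\},\qquad \tau^{(m+1)}_t=\min\{s\in S_{m+1}:s\ge t\}.
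$$

Thus $S_m$ is the random set of dates at which the $m$-th policy stops. The case $\kappa=1$ is Howard's iteration. The next lemma is the improvement theorem of [8].

**Lemma 2.2.** *For $m\ge0$ and $t<T$,*
$$
Y^{(m)}_t\le\max(Z_t,C^{(m)}_t)\le Y^{(m+1)}_t\le Y^*_t .
$$
*Consequently $S_1\supset S_2\supset\cdots$ and $Y^{(T)}=Y^*$.*

**Definition 2.3.** Let $m^*(T,\kappa,\epsilon)$ be the smallest $m\ge1$ such that
$$
Y^{(m)}_t\ge(1-\epsilon)Y^*_t\quad\text{a.s.},\qquad t=0,\dots,T,
$$
for every filtered probability space, every cash-flow as above and every consistent input family.

A *dyadic interval* of level $l$ is a set $\{a2^l,\dots,(a+1)2^l-1\}$ with $a\in\mathbb N_0$.

**Remark 2.4.** All results also hold if $A(t)$ consists only of the dates $b\wedge T$, where $b$ is the first integer after a dyadic interval of length at most $\kappa$ containing $t$. There are at most $1+\log_2\kappa$ such dates.

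**Remark 2.5.** In [1], ties are resolved in favor of continuation. The upper bounds hold for that convention with the same proofs. The lower bounds persist after multiplying $Z_t$ by $\rho^t$, with $\rho<1$ close to one.

## 3. Convergence analysis.

Throughout the paper,
$$
J:=\lceil\log_2(T+1)\rceil,\qquad \ell:=\log_2(2J/\epsilon).
$$
Our first bound is explicit and covers all windows.

**Theorem 3.1.** *For $1\le\kappa\le T$ and $0<\epsilon<1$,*
$$
m^*(T,\kappa,\epsilon)\le 34J^4+\frac{16J^3}{\epsilon}+\frac{24J^2T}{\kappa}.
$$

For the full window a finer argument gives the correct powers of $J$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for $0<\epsilon<1$,*
$$
m^*(T,T,\epsilon)\le C\,\ell^{17}\Big(J^2+\frac J\epsilon\Big).
$$

*Discussion.* For $\kappa=T$, Lemma 2.2 shows that $Y^{(m+1)}_0$ dominates the value of any problem with exercise restricted to $m$ deterministic dates. This yields a rate when a coarse grid of dates is nearly sufficient. In general no such grid exists, since the cash-flow may be large only at one date that cannot be foreseen. The theorems cover such cash-flows as well.

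## 4. Lower bounds.

**Theorem 4.1.** *The following bounds hold for every window $\kappa$.*

(i) *If $\epsilon\le1/2$, then $m^*(T,\kappa,\epsilon)\ge T/\kappa$.*

(ii) *If $q,n\ge1$ are integers with $qn^n\le T$ and $\epsilon\le1/(20q)$, then $m^*(T,\kappa,\epsilon)\ge qn$.*

(iii) *If $n\ge3$ is an integer with $n^{27n}\le T$ and $\epsilon\le1/2$, then $m^*(T,\kappa,\epsilon)\ge0.45\,n^2$.*

*In each case the example has a cash-flow in $[0,1]$ and the input family $\tau^{(0)}_t=t$.*

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that, for $T^{-1/2}\le\epsilon\le1/20$,*
$$
\frac{c}{(\log J)^2}\Big(J^2+\frac J\epsilon\Big)\le m^*(T,T,\epsilon)\le C\ell^{17}\Big(J^2+\frac J\epsilon\Big).
$$
*For each fixed $\epsilon\le1/2$,*
$$
m^*(T,T,\epsilon)=(\log T)^{2+o(1)},\qquad T\to\infty .
$$
*For any window and any $\epsilon\le1/20$, the ratio of $m^*(T,\kappa,\epsilon)$ to $\min(T,\,T/\kappa+1/\epsilon)$ lies between $c$ and $CJ^4$.*

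*Proof.* For the first two statements, use Theorem 3.2, take $q=\lfloor1/(20\epsilon)\rfloor$ in (ii), and take the largest admissible $n$ in (ii) and (iii). For large $T$, both values of $n$ are at least a constant multiple of $J/\log J$. Bounded $T$ affects only the constants. For the last statement, combine Theorem 3.1 and $m^*\le T$ with (i), and with (ii) for $n=1$ and $q=\min(T,\lfloor1/(20\epsilon)\rfloor)$. ∎

## 5. Simulation based policy iteration.

Suppose now that $Z_t=Z_t(X_t)\in[0,1]$ for a Markov chain $X$, and that the input policy decides on the basis of $(t,X_t)$. We iterate the nested simulation step of [1], with look-ahead.

At the state $(t,x)$, policy $m+1$ simulates $M$ trajectories for each $p\in A(t)$ and applies policy $m$ to them from date $p$ onward. It stops if $Z_t(x)$ is at least the largest of the resulting sample means. All sub-simulations are fresh. Let $Y^{m,M}_t$ be the value of the $m$-th of these randomized policies.

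**Theorem 5.1.** *Let $0<\epsilon<1$ and*
$$
M\ge128\,T^4\epsilon^{-2}\ln(2T/\epsilon).
$$
*Then $Y^{m,M}_t\ge Y^*_t-\epsilon$ for all $t$ and all $m\ge m^*(T,\kappa,\epsilon/2)$.*

The sample size does not depend on $m$, and no margin condition is needed.

*Concluding remarks.* One trajectory of policy $m$ costs $(TM)^{O(m)}$ simulation steps. For $\kappa=T$ and fixed $\epsilon$, Theorem 5.1 therefore gives a cost of $\exp((\log T)^{3+o(1)})$, where $T$ iterations would give a bound exponential in $T$. This does not improve the cost bound of [4], which is polynomial in $T$ for fixed $\epsilon$. Our sharpness statements concern the number of iterations. We have not tried to optimize the power of $\ell$.

## 6. Proofs.

We write $Y^m$ for $Y^{(m)}$.

### 6.1. Proof of Lemma 2.2.

Put $\widetilde Y_t=\max(Z_t,C^{(m)}_t)$ for $t<T$ and $\widetilde Y_T=Z_T$. Consistency gives
$$
Y^m_t\le\max(Z_t,\mathbb E_tY^m_{t+1})\le\widetilde Y_t .
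$$
Both choices of look-ahead sets satisfy $t+1\in A(t)$ and $A(t)\setminus\{t+1\}\subset A(t+1)$. Hence
$$
C^{(m)}_t\le\mathbb E_t\widetilde Y_{t+1}.\tag{6.1}
$$
We show $Y^{m+1}\ge\widetilde Y$ by backward induction. On $\{t\in S_{m+1}\}$ both sides equal $Z_t$. Elsewhere,
$$
Y^{m+1}_t=\mathbb E_tY^{m+1}_{t+1}\ge\mathbb E_t\widetilde Y_{t+1}\ge C^{(m)}_t=\widetilde Y_t .
$$
The thresholds $C^{(m)}$ thus increase in $m$, so the sets $S_m$ decrease. Finally, $Y^{m+1}_t\ge\max(Z_t,\mathbb E_tY^m_{t+1})$ gives $Y^m_t=Y^*_t$ for $t\ge T-m$. ∎

### 6.2. Transport of the residual.

For Theorems 3.1 and 3.2 it suffices to prove $\mathbb EY^m_0\ge(1-\epsilon)y$, where $y:=\mathbb EY^*_0$. Indeed, the argument applies unchanged to the dates $t,\dots,T$ under $\mathbb P(\cdot\mid F)$, for any $F\in\mathcal F_t$ of positive probability.

In Sections 6.2–6.4, *interval* means a dyadic interval of length at most $\kappa$. There are at most $J$ levels. Let $Q$ be the number of intervals of the highest level that meet $\{0,\dots,T-1\}$. Then $Q\le3T/\kappa$, and $Q\le2$ if $\kappa=T$. Sums over dates are restricted to $t\le T$.

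The stopping time
$$
\sigma=\min\{t<T:Z_t>\mathbb E_tY^*_{t+1}\}\wedge T
$$
is optimal. It belongs to every $S_m$, because $Y^*$ is a supermartingale that dominates each $Y^m$. For $m\ge1$ define
$$
\overline Y^m_t=Y^m_t\mathbf 1_{\{t\le\sigma\}},\qquad \overline Y^m_{T+1}=0,\qquad r^m_t=\mathbb E_t\overline Y^m_{t+1}-\overline Y^m_t,\qquad G_m=\mathbb E\sum_t(r^m_t)^+ .
$$
Note that $r^m_\sigma=-Z_\sigma$, and that $r^m_t=0$ if $t>\sigma$ or $t\notin S_m$.

**Lemma 6.1.** *Let $m\ge1$.*

(a) *We have $y-\mathbb EY^m_0\le G_m$, $\ \mathbb E\sum_t(r^m_t)^-\le G_m+y$ and $G_1\le Ty$.*

(b) *On $\{v\in S_{m+1}\}$, for every interval $I\ni v$,*
$$
\mathbb E_v\sum_{t\in I,\,t\ge v}r^m_t\le0 .
$$
*In particular $r^m_v\le0$ there.*

(c) *We have $(r^{m+1}_t)^-\le(r^m_t)^-$ for all $t$.*

(d) *On $\{v\in S_{m+1}\}$,*
$$
r^{m+1}_v=\mathbb E_v\sum_{v\le t<v'}r^m_t,
$$
*where $v'$ is the next element of $S_{m+1}\cup\{T+1\}$ after $v$.*

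*Proof.* (a) Telescoping gives $\mathbb E\sum_{t<\sigma}r^m_t=y-\mathbb EY^m_0$ and $\mathbb E\sum_tr^m_t=-\mathbb EY^m_0$. Moreover, $\mathbb E(r^1_t)^+\le\mathbb EY^*_{t+1}\le y$ for $t<T$, and $r^1_T\le0$.

(b) Let $b$ be the first integer after $I$. If $b>T$, the expression equals $-\overline Y^m_v\le0$. Otherwise $b\in A(v)$. Since $Y^m\ge0$ and $Y^m_v=Z_v$, the expression equals
$$
\mathbb E_v\overline Y^m_b-\overline Y^m_v\le\mathbf 1_{\{v\le\sigma\}}(\mathbb E_vY^m_b-Z_v)\le0 .
$$

(c) Outside $S_{m+1}$, $r^{m+1}$ vanishes. On $S_{m+1}$ the processes $\overline Y^{m+1}$ and $\overline Y^m$ agree, and $\overline Y^{m+1}\ge\overline Y^m$ everywhere. Hence $r^{m+1}\ge r^m$ on $S_{m+1}$.

(d) The right side is $\mathbb E_v\overline Y^m_{v'}-\overline Y^m_v$. It does not change if $m$ is replaced by $m+1$, and $r^{m+1}$ vanishes strictly between $v$ and $v'$. ∎

Fix $m,n\ge1$. For $0\le k\le n$ write
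$$
S^k=S_{m+k},\qquad g^k=(r^{m+k})^+,\qquad x_k(t)=\max\big(S^k\cap[0,t]\big),
$$
with $x_k(t)=-1$ if the set is empty. The next lemma follows the positive mass that survives $n$ iterations.

**Lemma 6.2.** *There is a measure $\pi$ on $\Omega\times\{0,\dots,T\}$ of total mass $G_{m+n}$ such that, for every nonnegative adapted process $f$ and $0\le k\le n$,*
$$
\int f_{x_k}\,d\pi\le\mathbb E\sum_tg^k_tf_t .\tag{6.2}
$$
*Moreover, $T>x_0>x_1>\dots>x_n\ge0$ holds $\pi$-almost everywhere.*

*Proof.* By Lemma 6.1(d) there are adapted processes $\theta^k$ with values in $[0,1]$ such that
$$
g^{k+1}_v=\theta^{k+1}_v\,\mathbb E_v\sum_tg^k_t\mathbf 1_{\{x_{k+1}(t)=v\}}.
$$
Set $\theta^k_{-1}=0$ and $f_{-1}=0$. For every nonnegative adapted $f$ it follows that
$$
\mathbb E\sum_tg^k_t\,\theta^{k+1}_{x_{k+1}(t)}f_{x_{k+1}(t)}=\mathbb E\sum_vg^{k+1}_vf_v .\tag{6.3}
$$
Let $\pi$ have density $g^0_t\prod_{k=1}^n\theta^k_{x_k(t)}$ with respect to the product of $\mathbb P$ and counting measure. For $l\ge k$ we have $x_l(t)=x_l(x_k(t))$, and $v\mapsto\theta^l_{x_l(v)}$ is adapted. Applying (6.3) $k$ times gives
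$$
\int f_{x_k}\,d\pi=\mathbb E\sum_vg^k_vf_v\prod_{l>k}\theta^l_{x_l(v)} .
$$
This proves (6.2). The case $k=n$, $f=1$ gives the total mass.

Taking $f=\mathbf 1_{\{g^k=0\}}$ shows that $g^k_{x_k}>0$ almost everywhere. Hence $x_k<T$, and $x_k\notin S^{k+1}$ for $k<n$ by Lemma 6.1(b). ∎

We call $(x_0,\dots,x_n)$ a *trajectory* and its entries *points*.

A *probe* is a triple $(I,v,k)$ with the following properties:

- $I$ is an interval;
- $v$ is a stopping time with values in $I\cup\{\infty\}$;
- $k\in\{0,\dots,n-1\}$ is $\mathcal F_v$-measurable, and $v\in S^{k+1}$ whenever $v<\infty$.

The probe *catches* the trajectory if $x_k\in I$ and $x_k\ge v$.

Consider a finite family of probes with deterministic nonnegative weights. Its *load* at $(\omega,t)$ is the total weight of the probes with $t\in I$ and $v<\infty$. Its *yield* on a trajectory is the total weight of the probes that catch it.

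**Lemma 6.3.** *If the load is at most $\Lambda$ everywhere and the yield is at least $W>0$ for $\pi$-almost every trajectory, then*
$$
G_{m+n}\le\frac{\Lambda}{W}(G_m+y).
$$

*Proof.* Fix a probe and split according to the values of $v$ and $k$. By (6.2), and then Lemma 6.1(b) and (c),
$$
\pi(\text{catch})\le\mathbb E\sum_{t\in I,\,t\ge v}g^k_t\le\mathbb E\sum_{t\in I,\,t\ge v}(r^{m+k}_t)^-\le\mathbb E\Big[\mathbf 1_{\{v<\infty\}}\sum_{t\in I}(r^m_t)^-\Big].
$$
Sum with the weights and use Lemma 6.1(a). ∎

Finally, suppose that $n_1$ and $n_2$ satisfy
$$
G_{m+n_1}\le\tfrac14(G_m+y),\qquad G_{m+n_2}\le\tfrac\epsilon2(G_m+y)\qquad\text{for all }m\ge1.\tag{6.4}
$$
Then $G_{1+Jn_1}\le4^{-J}Ty+y/3\le y$, and after $n_2$ further steps the error is at most $\epsilon y$. Thus (6.4) implies
$$
m^*\le1+Jn_1+n_2 .\tag{6.5}
$$

### 6.3. Proof of Theorem 3.1.

Let $K=4J^2$ and $n\ge4(JQ+K)$. Take an interval with left half $L$ and right half $R$, and take $0\le k\le n-K$. If $L$ meets $S^{k+1}$ but not $S^{k+K}$, let $v$ be the first element of $S^{k+1}\cap R$. In all other cases, or if that set is empty, let $v=\infty$. Then $(R,v,k)$ is a probe, and we give it weight one.

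The sets $S^k$ decrease, so for each $R$ at most $K$ values of $k$ have $v<\infty$. The load is therefore at most $JK$.

Fix a trajectory. Call an interval *light* if it contains at most $K$ points. Call $k<n$ *good* if some light interval has $x_k$ and $x_{k+1}$ in its right half $R$ and another point in its left half $L$.

Suppose $k\le n-K$ is good. Then $L$ meets $S^{k+1}$. Also $x_{k+K}$ lies to the left of $L$, and it is the last element of $S^{k+K}$ up to $x_0$. So $L$ does not meet $S^{k+K}$. Hence $v\le x_{k+1}$, and the probe $(R,v,k)$ catches the trajectory.

It remains to count the good indices. On each level at most $(n+1)/(K+1)\le n/K$ intervals are not light. Therefore at most $Q+Jn/K$ maximal light intervals contain points.

Let $V$ be one of them, with leftmost point $z$. For $x_k,x_{k+1}\in V$, let $I_k$ be the smallest interval containing both. The intervals $I_k$ are distinct and have length at least two, so at most $J-1$ of them contain $z$. If $z\notin I_k$, the smallest interval containing $z$ and $I_k$ shows that $k$ is good. At most one further index has $x_k\in V$ and $x_{k+1}\notin V$.

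Consequently at most $J(Q+Jn/K)=JQ+n/4$ indices are not good. The yield is at least $3n/4-JQ-K\ge n/2$, and Lemma 6.3 gives
$$
G_{m+n}\le\frac{8J^3}{n}(G_m+y).
$$
So (6.4) holds with $n_1=32J^3+4JQ$ and $n_2=\lceil16J^3/\epsilon\rceil+4JQ$. Now apply (6.5) and $Q\le3T/\kappa$. ∎

### 6.4. Proof of Theorem 3.2.

Here $Q\le2$. A *band* is a dyadic set of consecutive integers contained in the set of levels. Put
$$
\lambda=\lceil\log_2J\rceil+1,\qquad\nu=\lfloor\log_2(n+1)\rfloor+2,\qquad D=16\lambda^2\nu ,
$$
and assume $n\ge16D$. Each level lies in at most $\lambda$ bands. Each set of consecutive levels is a disjoint union of at most $2\lambda$ bands.

**Step 1: the probes.** Let $e(t)$ be the largest $k\le n$ with $t\in S^k$, and let $e(t)=-1$ if there is none. A *record* of an interval $U$ is a date $t\in U$ at which $e(t)$ is nonnegative and larger than at all earlier dates of $U$. There are at most $n+1$ records.

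For an interval $I$ of level $l$, consider all pairs of levels $(j,u)$ such that

- $j$ is the lowest level of a band containing $l$;
- $u$ is the highest level of a band containing $l$, or $u=l+1$.

Let $U\supset I$ be the interval of level $u$. We define at most $\nu$ *starting dates* for $(I,j,u)$. One is the first date of $I$. In addition, for each integer $0\le i\le\log_2(n+1)$ such that $I$ contains at least $2^i$ records of $U$, we take the first date after the level-$j$ interval that contains the $2^i$-th of these records.

For each starting date $s$ and each $d\in\{1,\dots,n\}$, set
$$
k=\max\{e(t):t\in U,\ t<s\}-d .
$$
Let $v$ be the first element of $S^{k+1}\cap I\cap[s,\infty)$. Put $v=\infty$ if the starting date does not exist, if $k$ is negative or undefined, or if there is no such element. Since $s$ and $k$ are determined by the dates before $s$, this is a probe. We give it weight $1/d$. The load is at most
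$$
J\lambda(\lambda+1)\nu(1+\ln n)\le2J\lambda^2\nu^2.\tag{6.6}
$$

Fix a trajectory and let $c(I)$ be the number of its points in $I$. Suppose $c(U)\ge1$, and let $x_E$ be the leftmost point in $U$. The maximum of $e$ on $U\cap[0,x_0]$ is then $E$. Let $z(U)\le x_E$ be the record at which it is first attained. We shall use the following fact.

> **(Y)** If $s>z(U)$ is a starting date for $(I,j,u)$ and $I\cap[s,\infty)$ contains $c'\ge2$ points, then the corresponding probes yield at least $(c'-1)/c(U)$.

Indeed, $z(U)<s\le x_0$, so the maximum in the definition of $k$ equals $E$. There are $c'-1$ indices $k$ with $x_k,x_{k+1}\in I\cap[s,\infty)$. For each of them $d=E-k$ lies between $1$ and $c(U)$, and the probe with this $d$ catches the trajectory.

**Step 2: chains.** An interval *splits* if both of its halves contain points. For a power of two $K$, a *$K$-chain* is a nested sequence $(I_l)$ of intervals on consecutive levels with $K\le c(I_l)<2K$. We claim:

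> If a $K$-chain contains $b\ge D$ splitting intervals, then the probes on its intervals yield at least $b^2/(KD^2)$.

Some band within the levels of the chain contains at least $b/(2\lambda)$ splitting levels. Let $u$ be its highest level, and put $U=I_u$ and $z=z(U)$. For $l$ in this band, let $N(l)$ be the number of records of $U$ in $I_l\cap[0,z]$.

The function $N$ is nondecreasing. No point of $U$ lies to the left of $z$, so $N(l)=0$ means that $z$ lies to the left of $I_l$, and otherwise $z\in I_l$. Divide the band into at most $\nu$ ranges, on each of which either $N=0$ or $\lfloor\log_2N\rfloor$ is constant. Divide each range into at most $2\lambda$ bands. One of these smaller bands contains
$$
b'\ge\frac{b}{4\lambda^2\nu}=\frac{4b}{D}\ge4
$$
splitting levels. Let $j$ be its lowest level, and let $l$ be any of its levels.

If $N=0$ on this band, the first date of $I_l$ is a starting date after $z$. Otherwise let $i=\lfloor\log_2N(j)\rfloor$. Then
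$$
N(l)-N(j)<2^i\le N(l),
$$
so the $2^i$-th record of $U$ in $I_l$ belongs to $I_j$. The first date after $I_j$ is therefore a starting date after $z$, and all points of $I_l\setminus I_j$ lie at or after it.

In both cases we can take $c'\ge c(I_l)-c(I_j)$ in (Y). At the $a$-th splitting level of the band this difference is at least $a-1$. The total yield is thus at least
$$
\sum_{a=3}^{b'}\frac{a-2}{2K}=\frac{(b'-1)(b'-2)}{4K}\ge\frac{b'^2}{16K}\ge\frac{b^2}{KD^2},
$$
which proves the claim.

**Step 3: minimal large intervals.** Let $K_0$ be the power of two in $[2D,4D)$. Call an interval *large* if it contains at least $K_0$ points. Let $V$ be a minimal large interval, so that $c(V)<2K_0$. We show that the probes on subintervals of $V$ yield at least $1/(2K_0)$.

Suppose some interval $U\subset V$ has a point in its left half and at least two points in its right half $I$. Then (Y) applies with $u=l+1$ and the first date of $I$, and gives the assertion.

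Otherwise, the counts of the intervals containing the leftmost point of $V$ increase by at most one from each level to the next. Those with counts in $[K_0/2,K_0)$ form a chain with $K_0/2\ge D$ splitting intervals. By Step 2 it yields at least $K_0/(2D^2)\ge1/(2K_0)$.

**Step 4: the total yield.** Let $B$ be the number of large splitting intervals, and let $P$ be the number of minimal large intervals. At most $Q+B$ maximal intervals that are not large contain points. Hence $n+1\le K_0(B+2)$, and
$$
B\ge\frac{n}{2K_0}\ge\frac{n}{8D}.
$$

An interval with fewer than $2K$ points has at most one half with at least $K$ points. So, for each power of two $K\ge K_0$, the intervals with counts in $[K,2K)$ form maximal $K$-chains whose top intervals are disjoint. Each top interval contains at least $K$ points and a minimal large interval. At most $\nu$ values of $K$ occur. Therefore there are at most $\nu P$ such chains, and their values of $K$ sum to at most $2\nu n$.

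If $\nu PD\ge B/2$, Step 3 shows that the yield is at least
$$
\frac{P}{2K_0}\ge\frac{n}{128\,\nu D^3}.
$$
Otherwise the chains with at least $D$ splitting intervals contain together at least $B/2$ of them. By Step 2 and the Cauchy–Schwarz inequality, the yield is at least
$$
\frac{(B/2)^2}{2\nu nD^2}\ge\frac{n}{512\,\nu D^4}.
$$
The last bound thus holds in both cases. Together with (6.6) and Lemma 6.3 it gives
$$
G_{m+n}\le\frac{2^{26}J\lambda^{10}\nu^7}{n}(G_m+y),\qquad n\ge16D .
$$

Take $n_1=\lceil C_0J\ell^{17}\rceil$ and $n_2=\lceil C_0J\ell^{17}/\epsilon\rceil$. For both values, $\lambda\le2\ell$ and $\nu=O(\ell\log C_0)$. For a sufficiently large absolute constant $C_0$, both satisfy $n\ge16D$, and (6.4) holds. The theorem follows from (6.5). ∎

### 6.5. Proof of Theorem 4.1.

In all three examples the filtration is the natural one of the state process, and $Y^0=Z$. Notation is local to each example.

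**(i)** Let $Z_t=1/4$ for $t<T$ and $Z_T=1$. By induction, the $m$-th policy stops at every $t<T-m\kappa$. So $Y^m_0=1/4$ for $m<T/\kappa$, whereas $Y^*_0=1$.

**(ii)** Put $\beta=1/(4q)$ and $\gamma=\beta/4$. The process passes through stations $qn,qn-1,\dots,0$, starting at station $qn$. The cash-flow is $1/2$ at the stations $i\ge1$ and $1/2+\gamma$ at station $0$.

Write $i=sn+l$ with $1\le l\le n$. From station $i$ the process moves to an exit state with probability $\beta$ if $l=1$, and with probability $\beta/n$ otherwise. The cash-flow in an exit state is $1/2$. If there is no exit, the process reaches station $i-1$ after an independent time $W_i$, uniform on $\{1,\dots,n^{l-1}\}$, and the cash-flow in between is zero. After an exit state or station $0$ the process is *dead*, and the cash-flow is zero forever.

The passage takes at most $qn^n\le T$ steps, and an exit has probability at most $2q\beta=1/2$. Hence $Y^*_0\ge(1+\gamma)/2$.

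We show by induction that the $m$-th policy stops at all stations $i>m$. This is clear for $m=0$. If it holds for $m$, then
$$
Y^m_p\le V_p:=\tfrac12\mathbf 1_{\{\text{not dead at }p\}}+\gamma\mathbf 1_{\{\text{station }m+1\text{ was visited before }p\}} .
$$
We need $\mathbb E_tV_p\le1/2$ for all $p>t$ whenever the process is at a station $i\ge m+2$ at time $t$. Up to the arrival at station $m+2$ we have $V\le1/2$. By conditioning on that arrival, we may take $i=m+2$. With $u=p-t$, it suffices to prove
$$
\gamma\,\mathbb P(W_i<u)\le\tfrac12\,\mathbb P_t(\text{dead at }p).\tag{6.8}
$$
For $u=1$ the left side vanishes. For $u\ge2$ and $l=1$, the right side is at least $\beta/2\ge\gamma$.

Now let $u\ge2$ and $l\ge2$. An immediate exit has probability $\beta/n$. Independently of $W_i$, the process reaches station $sn+1$ and exits there with probability at least $(1-\beta/n)^n\beta\ge\beta/2$. In that event it is dead by time $t+W_i+L$, where
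$$
L=2+\sum_{h=2}^{l-1}n^{h-1}\le2n^{l-2}.
$$
Therefore
$$
\mathbb P_t(\text{dead at }p)\ge\frac\beta n+\frac\beta2\,\mathbb P(W_i\le u-L),\qquad
\mathbb P(W_i<u)\le\frac2n+\mathbb P(W_i\le u-L),
$$
and (6.8) follows.

We conclude that $Y^m_0=1/2$ for $m<qn$. The relative error is at least $\gamma/(1+\gamma)=1/(16q+1)>\epsilon$.

**(iii)** Let $N=n^2$ and $K=N^4$. Let $X$ be a birth and death chain on $\{0,\dots,N\}$ with $X_0=0$, and put $Z_t=X_t/N$. From state $i$ the chain moves down with probability $d_i$, moves up with probability $u_i$, and otherwise stays. For $i=sn+l$ with $0\le s<n$ and $1\le l\le n$, set
$$
d_i=\tfrac12K^{l-n},\qquad
u_i=\begin{cases}d_i\,N/(N+1),&1<l<n,\\ d_i/K,&l\in\{1,n\},\ i<N.\end{cases}
$$
Further set $u_N=0$, $d_0=0$ and $u_0=K^{-n}$. Let $H_i$ be the hitting time of $i$, and let $P_i$ and $E_i$ refer to the chain started at $i$.

*The optimal value.* The expected passage time $t_i$ from $i$ to $i+1$ satisfies
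$$
t_i=\frac1{u_i}+\frac{d_i}{u_i}\,t_{i-1}.
$$
Here $1/u_i\le2K^n$, and any product of distinct ratios $d_i/u_i$, $1\le i<N$, is at most $eK^{2n}$. Hence $E_0H_N\le2eN^2K^{3n}$. Since $T\ge n^{27n}\ge K^{3n+1}$ and $N\ge9$, Markov's inequality gives $Y^*_0\ge1-2e/N^2>0.9$.

*The key inequality.* We claim that
$$
E_i(X_p-i)^+\le P_i(X_p<i),\qquad 1\le i\le N,\quad p\ge1.\tag{6.9}
$$
The case $i=N$ is trivial. For $i<N$ put
$$
a(t)=E_{i+1}\big[(X_t-i)\mathbf 1_{\{H_i>t\}}\big],\qquad b(t)=P_{i-1}(H_i>t).
$$
Decompose according to the last visit to $i$. The two sides of (6.9) become
$$
\sum_{h<p}P_i(X_h=i)\,u_i\,a(p-h-1)\qquad\text{and}\qquad\sum_{h<p}P_i(X_h=i)\,d_i\,b(p-h-1).
$$
It therefore suffices to show that $u_ia(t)\le d_ib(t)$ for all $t\ge0$.

Away from $0$ the chain is a supermartingale. This gives $a(t)\le1$. It also shows that the chain started at $i-1$ reaches $0$ before $i$ with probability at least $1/N$. Hence
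$$
b(t)\ge N^{-1}(1-u_0)^t\ge N^{-1}4^{-u_0t}.\tag{6.10}
$$
Since $u_h\le d_h$ for $h\ge1$, the expected number of jumps needed to go from $h$ to $h-1$ is at most $2(N-h)+1$. So from any state above $i$, the expected number of jumps before $H_i$ is at most $N^2$. The mean holding times there are at most $2K^{n-1}$. Markov's inequality and the Markov property give
$$
a(t)\le N\,P_{i+1}(H_i>t)\le2N\,2^{-t/(4N^2K^{n-1})}=2N\,2^{-u_0tN^2/4}.\tag{6.11}
$$
If $u_0t\ge1$, then (6.10), (6.11) and $N\ge9$ imply $a(t)\le b(t)$, which suffices.

Let $u_0t<1$, so that $b(t)\ge1/(4N)$. There are three cases.

1. If $l\in\{1,n\}$, then $u_ia(t)\le d_i/K\le d_ib(t)$.

2. If $1<l<n$ and $td_{i-1}\le1/(N+1)$, then
$$
b(t)\ge1-tu_{i-1}\ge\frac N{N+1}=\frac{u_i}{d_i},
$$
and we use $a(t)\le1$.

3. If $1<l<n$ and $td_{i-1}>1/(N+1)$, then $t>K^2/((N+1)d_{i+1})$. Put $j=(s+1)n$. By the gambler's ruin formula, the chain started at $i+1$ reaches $j+1$ before $i$ with probability at most $u_j/d_j\le1/K$. Its expected time to leave $\{i+1,\dots,j\}$ is at most $N^2/d_{i+1}$. Thus
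$$
a(t)\le N\Big(\frac1K+\frac{N^2(N+1)}{K^2}\Big)\le\frac{2N}{K}\le b(t).
$$

This proves (6.9).

*The iteration.* We show by induction that the $m$-th policy stops whenever $X_t\ge m$. This is clear for $m=0$. If it holds for $m$, then $Y^m_p\le\max(X_p,m)/N$, because the chain moves by single steps. On $\{X_t=i\}$ with $i\ge m+1$, (6.9) gives
$$
\mathbb E_tY^m_p\le N^{-1}E_i\max(X_{p-t},i-1)\le i/N=Z_t\qquad\text{for all }p>t .
$$
So the next policy stops there. In particular $Y^m_0\le m/N$. Since $Y^*_0>0.9$, a relative error of at most $1/2$ requires $m\ge0.45N$. ∎

### 6.6. Proof of Theorem 5.1.

Put $\delta=\epsilon/(4T)$. Let $C_t=\max_{p\in A(t)}\mathbb E_tY^{m,M}_p$, and let $\widehat C_t$ be the largest sample mean used by policy $m+1$. Hoeffding's lemma and the choice of $M$ give
$$
\mathbb E_t|\widehat C_t-C_t|\le\sqrt{\frac{\ln(2T)}{2M}}\le\frac{\delta}{4T}.
$$
If $\varphi_t$ is the conditional probability that policy $m+1$ stops at $t$, it follows that
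$$
\varphi_tZ_t+(1-\varphi_t)C_t\ge\max(Z_t,C_t)-\frac{\delta}{4T}.
$$
A randomized policy also satisfies $Y_t\le\max(Z_t,\mathbb E_tY_{t+1})$, so (6.1) remains valid. The backward induction of Section 6.1 now loses at most $\delta/(4T)$ per date and gives
$$
Y^{m+1,M}_t\ge Z_t-\delta/4 .\tag{6.12}
$$

We compare with the exact iteration for the cash-flow $Z'_t=Z_t+\delta(T-t)$, started from the same input family. Denote its values by $Y'^m$. We claim that
$$
Y^{m,M}_t\ge Y'^m_t-\delta(T-t)-\delta/2\qquad\text{for all }m\text{ and }t.\tag{6.13}
$$
This is clear for $m=0$. Assume it for $m$, and let $\tau'$ be the stopping time, from date $t$, of the exact policy $m+1$ for $Z'$.

At a date $s$ with $t\le s<\tau'$, there is $p\in A(s)$ with $\mathbb E_sY'^m_p>Z'_s$. By (6.13),
$$
\mathbb E_sY^{m,M}_p>Z_s+\delta(p-s)-\delta/2\ge Z_s+\delta/2 .
$$
Hoeffding's inequality shows that the simulated policy stops at $s$ with probability at most $e^{-M\delta^2/2}\le\delta/(4T)$. Summing over the dates before $\tau'$ and using (6.12), we obtain
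$$
Y^{m+1,M}_t\ge\mathbb E_tY^{m+1,M}_{\tau'}-\frac\delta4\ge\mathbb E_tZ_{\tau'}-\frac\delta2\ge Y'^{m+1}_t-\delta(T-t)-\frac\delta2 .
$$
This proves (6.13).

For $m\ge m^*(T,\kappa,\epsilon/2)$ we have $Y'^m_t\ge(1-\epsilon/2)Y^*_t$, since $Z'\ge Z$. As $Y^*_t\le1$ and $\delta T+\delta/2\le\epsilon/2$, the theorem follows. ∎
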